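# Linear Separation via a Telescoping Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novikoff's analysis of the Perceptron takes a few lines: a sum of examples is long because the data have a margin, and short as long as the algorithm keeps making mistakes. The analyses of accelerated Perceptrons are heavier, relying on regret bounds, smoothing or dual acceleration. We show that the Optimistic Perceptron of Hanashiro and Abernethy has a proof in Novikoff's style. It takes the logarithm of the weight update, applies Pinsker's inequality and expands a square. Changing the first step gives their main theorem for every strongly convex regularizer, with the same constants. For $n$ examples of norm at most $r$ and margin $\gamma$, the proof also shows that $\lceil r\sqrt{2\log n}/\gamma\rceil$ rounds of the unmodified algorithm suffice. An example shows that the constant $\sqrt2$ is sharp for this algorithm.

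## 1. Introduction

The Perceptron of Rosenblatt (1958) owes much of its standing to the short argument by which Novikoff (1962) bounded its number of updates by $O(1/\gamma^2)$. Methods that inspect all $n$ examples in each round can be faster. The rate $O(\sqrt{\log n}/\gamma)$ was obtained with the excessive gap technique (Soheili and Peña, 2012; simplified by Ramdas and Peña, 2014), with mirror-prox (Yu et al., 2014) and with dual acceleration (Ji et al., 2021). Hanashiro and Abernethy (2020) proposed the Optimistic Perceptron, which has no time-varying parameters. They proved a rate of $O(\log n/\gamma)$ by adding the regret bounds of two players in a zero-sum game. Wang et al. (2023) then used weighted regret bounds to simplify and unify the analyses of the other three methods.

We give a direct proof of the theorem of Hanashiro and Abernethy. Like Novikoff, we follow the squared length of the sum of the vectors used for updates. For exponential weights, the argument is one three-line computation, summed over the rounds. It needs no regret theorem, no optimality conditions and no reformulation of the algorithm as a game or as an accelerated gradient method. The longest part of the original proof is the analysis of Optimistic Follow the Regularized Leader, on which the approach of Wang et al. also rests. Here its place is taken by the expansion of a square.

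**Outline.** Section 2 recalls the algorithm and the theorem to be proved. Section 3 describes a dataset on which our bound is asymptotically attained. Section 4 contains the proof and discusses its antecedents.

## 2. Main Result

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\Delta_n$ for the probability simplex, and $e_1,\dots,e_n$ for its vertices. The $i$th coordinate of $p_t$ is $p_{t,i}$. Logarithms are natural, and $\mathrm{KL}(p\|q)=\sum_i p_i\log(p_i/q_i)$.

### 2.1 Problem statement

We are given $n\ge2$ examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{\pm1\}$. Put $a_i=y^{(i)}x^{(i)}$ and assume $\|a_i\|\le r$ for all $i$. Fix any unit vector $u$ that separates the data, and let
$$\gamma=\min_i\,\langle a_i,u\rangle>0$$
be its margin. The task is to find $w$ with $\langle a_i,w\rangle>0$ for all $i$.

### 2.2 Optimistic Perceptron

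The algorithm maintains a distribution $p_t$ over the examples and the *pseudoexample*
$$g_t=\sum_{i=1}^n p_{t,i}\,a_i .$$

> **Algorithm 1: Optimistic Perceptron** (Hanashiro and Abernethy, 2020)
>
> Start with $p_0=(1/n,\dots,1/n)$, $g_{-1}=g_0$ and $w_0=0$. For $t=1,\dots,T$:
>
> 1. Set $w_t=w_{t-1}+2g_{t-1}-g_{t-2}$.
> 2. Set $p_{t,i}=p_{t-1,i}\exp(-\langle a_i,w_t\rangle/r^2)/Z_t$, where $Z_t$ makes the weights sum to one.
>
> Output $\bar w_T=\frac1T\sum_{t=1}^T w_t$.

The main theorem of Hanashiro and Abernethy concerns a more general procedure. Let $\mathcal R:\Delta_n\to\mathbb R$ be $\lambda$-strongly convex with respect to $\|\cdot\|_1$, so that its Bregman divergence satisfies
$$D(q,p)=\mathcal R(q)-\mathcal R(p)-\langle\nabla\mathcal R(p),q-p\rangle\ \ge\ \tfrac\lambda2\|q-p\|_1^2 .$$
Start from any $p_0\in\Delta_n$ and replace step 2 by
$$p_t=\operatorname*{argmin}_{p\in\Delta_n}\Big\{\sum_{i=1}^n p_i\langle a_i,w_t\rangle+\frac{r^2}{\lambda}D(p,p_{t-1})\Big\}.\tag{1}$$
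As usual, this presupposes that $\mathcal R$ is differentiable at the iterates. Their Theorem 3 states that if $H$ is an upper bound on $D$, then
$$\gamma-\min_i\,\langle a_i,\bar w_T\rangle\ \le\ \frac{\lambda+2Hr^2}{2\lambda T}.\tag{2}$$
(They write both terms on the left as minima of linear functions over $\Delta_n$, and such minima are attained at vertices.)

We prove a stronger inequality, and we need $H$ to bound only the $n$ numbers $D(e_i,p_0)$. The weaker hypothesis matters for Algorithm 1, where $D=\mathrm{KL}$ is unbounded but $D(e_i,p_0)=\log n$. For that algorithm we obtain a separator whenever $T\ge r\sqrt{2\log n}/\gamma$.

## 3. A Hard Dataset

This section shows that the short proof gives the right leading constant. It is not used in Section 4. For $0<\varepsilon\le\frac12$, put $c=\varepsilon^2+\varepsilon^3$ and take
$$a_1=(\varepsilon,1),\qquad a_2=\dots=a_n=(\varepsilon,-c),\qquad r^2=1+\varepsilon^2.\tag{3}$$
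The vector $u=(1,0)$ has margin $\gamma=\varepsilon$. No unit vector does better, because $(\varepsilon,0)$ lies in the convex hull of the $a_i$.

The first example starts with weight $1/n$, and it is misclassified until that weight has grown. In Appendix B we check that Algorithm 1 misclassifies it whenever
$$T^2\ \le\ \frac{2r^2}{c(1+c)}\,\log\frac{(n-1)\varepsilon^3}{2}.\tag{4}$$
With $n=\lceil e^{1/\varepsilon}\rceil$ and $\varepsilon\to0$, the algorithm therefore needs $(1-o(1))\,r\sqrt{2\log n}/\gamma$ rounds.

## 4. Analysis - Optimism Completes a Square

Besides Novikoff's potential, the argument has several antecedents. Telescoping log-weights is standard for exponential weights (Freund and Schapire, 1999). Its counterpart for general regularizers is the three-point identity (Chen and Teboulle, 1993), which Hanashiro and Abernethy also use. Lower bounds on a smoothed margin by squared norms appear, for other algorithms and with longer derivations, in Soheili and Peña (2012), Ramdas and Peña (2014) and Ji et al. (2021). Finally, the iteration is an instance of the Bregman primal-dual method of Chambolle and Pock (2016). For the Euclidean version of that method, Malitsky (2017) eliminates one of the two variables and obtains an energy inequality with the same kind of squared terms as ours, which he uses to study least-squares residuals.

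### 4.1 Linear separation via a growing sum

Let $s_t=g_1+\dots+g_t$, with $s_0=0$. Step 1 of the algorithm says that
$$w_t=s_{t-1}+g_{t-1},$$
since the two sides agree at $t=1$ and have the same increments. The optimistic term $g_{t-1}$ cancels the cross term of $\frac12\|g_t-g_{t-1}\|^2$:
$$
\begin{aligned}
\langle g_t,w_t\rangle+\tfrac12\|g_t-g_{t-1}\|^2
&=\langle g_t,s_{t-1}\rangle+\tfrac12\|g_t\|^2+\tfrac12\|g_{t-1}\|^2\\
&=\tfrac12\|s_t\|^2-\tfrac12\|s_{t-1}\|^2+\tfrac12\|g_{t-1}\|^2 .
\end{aligned}\tag{5}
$$
The data enter only through the bounds
$$\|g_t\|\ge\gamma,\qquad \|s_T\|\ge\gamma T,\qquad \|g_t-g_{t-1}\|\le r\|p_t-p_{t-1}\|_1.\tag{6}$$
The first two hold because $\langle g_t,u\rangle\ge\gamma$ for every $t$. The third is the triangle inequality.

### 4.2 Bounding the margin

We begin with exponential weights. The only further fact needed is Pinsker's inequality, $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$, whose proof is recalled in Appendix A.

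**Theorem 1.** *For every $T\ge1$, the output of Algorithm 1 satisfies*
$$\min_i\,\langle a_i,\bar w_T\rangle\ \ge\ \frac{\gamma^2(T+1)}{2}-\frac{r^2\log n}{T}.$$

*Proof.* By step 2, the left-hand side below equals $-r^2\log Z_t$ for every $i$, so it equals its own average under $p_t$. Pinsker's inequality, (6) and (5) then give
$$
\begin{aligned}
\langle a_i,w_t\rangle+r^2\log\frac{p_{t,i}}{p_{t-1,i}}
&=\langle g_t,w_t\rangle+r^2\,\mathrm{KL}(p_t\|p_{t-1})\\
&\ge\langle g_t,w_t\rangle+\tfrac12\|g_t-g_{t-1}\|^2\\
&=\tfrac12\|s_t\|^2-\tfrac12\|s_{t-1}\|^2+\tfrac12\|g_{t-1}\|^2 .
\end{aligned}
$$
Sum over $t=1,\dots,T$. Using $p_{T,i}/p_{0,i}\le n$ and (6), we get
$$T\langle a_i,\bar w_T\rangle+r^2\log n\ \ge\ \tfrac12\|s_T\|^2+\tfrac12\sum_{t=0}^{T-1}\|g_t\|^2\ \ge\ \tfrac12\gamma^2T(T+1).\qquad\blacksquare$$

The last line shows where the acceleration comes from. In Novikoff's proof, the sum of $T$ updates has squared length between $\gamma^2T^2$ and $r^2T$. Here, as long as $\bar w_T$ misclassifies some example, the sum $s_T$ has squared length between $\gamma^2T^2$ and $2r^2\log n$.

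For a general regularizer, only the first step of the computation changes.

**Theorem 2.** *Let the weights follow (1), and suppose that $D(e_i,p_0)\le H$ for all $i$. Then for every $T\ge1$,*
$$\min_i\,\langle a_i,\bar w_T\rangle\ \ge\ \frac{\gamma^2(T+1)}2-\frac{Hr^2}{\lambda T}\ \ge\ \gamma-\frac{\lambda+2Hr^2}{2\lambda T}.$$
*In particular, (2) holds.*

*Proof.* At its minimizer $p_t$, the objective in (1) has nonnegative derivative in the direction $e_i-p_t$:
$$\langle a_i-g_t,w_t\rangle+\frac{r^2}{\lambda}\big\langle\nabla\mathcal R(p_t)-\nabla\mathcal R(p_{t-1}),\,e_i-p_t\big\rangle\ \ge\ 0 .$$
By the definition of $D$, the second inner product equals $D(e_i,p_{t-1})-D(e_i,p_t)-D(p_t,p_{t-1})$. Strong convexity and (6) give $\frac{r^2}{\lambda}D(p_t,p_{t-1})\ge\frac12\|g_t-g_{t-1}\|^2$, so
$$\langle a_i,w_t\rangle+\frac{r^2}{\lambda}\big(D(e_i,p_{t-1})-D(e_i,p_t)\big)\ \ge\ \langle g_t,w_t\rangle+\tfrac12\|g_t-g_{t-1}\|^2 .$$
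Sum over $t$ and apply (5) and (6) as before. Since $D(e_i,p_0)-D(e_i,p_T)\le H$,
$$T\langle a_i,\bar w_T\rangle+\frac{Hr^2}{\lambda}\ \ge\ \tfrac12\gamma^2T(T+1).$$
This is the first inequality. The second follows from $\frac12\gamma^2T\ge\gamma-\frac1{2T}$, which is $(\gamma T-1)^2\ge0$. $\blacksquare$

Thus $\bar w_T$ separates the data for every positive integer
$$T\ \ge\ \frac r\gamma\sqrt{\frac{2H}{\lambda}} .$$
By the AM–GM inequality, this threshold never exceeds the threshold $(\lambda+2Hr^2)/(2\lambda\gamma)$ of Hanashiro and Abernethy. A round of Algorithm 1 takes $O(n)$ vector operations, so the algorithm finds a separator in $O(nr\sqrt{\log n}/\gamma)$ such operations.

The link with the original proof is the duality between reward and regret (McMahan and Orabona, 2014). If we sum (5), discard the terms $\|g_{t-1}\|^2$, and use $\frac12\|s_T\|^2\ge\langle s_T,u\rangle-\frac12$ together with (6), we recover the original regret bound for the learner. The square-root rate can also be extracted from that analysis by rescaling its comparator, so our contribution is the short proof rather than the rate.

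## 5. Conclusion

The convergence of the Optimistic Perceptron can be read from the same quantity as that of the Perceptron, namely the squared length of a running sum. Reweighting the examples contributes a term $\frac12\|g_t-g_{t-1}\|^2$ in each round, and optimism cancels its cross term, leaving a sum that telescopes. This proves the theorem of Hanashiro and Abernethy in full generality and gives the sharp leading constant for their algorithm.

## References

A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159:253–287, 2016.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

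R. Hanashiro and J. Abernethy. Linear separation via optimism. arXiv:2011.08797, 2020.

Z. Ji, N. Srebro and M. Telgarsky. Fast margin maximization via dual acceleration. In *ICML*, 2021.

Y. Malitsky. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602, 2017.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. In *COLT*, 2014.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

A. Ramdas and J. Peña. Margins, kernels and non-linear smoothed perceptrons. In *ICML*, 2014.

F. Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. *Psychological Review*, 65(6):386–408, 1958.

N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM Journal on Optimization*, 22(2):728–735, 2012.

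G. Wang, R. Hanashiro, E. Guha and J. Abernethy. On accelerated perceptrons and beyond. In *ICLR*, 2023.

A. W. Yu, F. Kılınç-Karzan and J. Carbonell. Saddle points and accelerated perceptron algorithms. In *ICML*, 2014.

## Appendix A. Pinsker's inequality

We recall a standard proof for distributions $p,q$ with positive entries, which covers the iterates of Algorithm 1. Put $h=p-q$ and $\varphi(\theta)=\mathrm{KL}(q+\theta h\,\|\,q)$ for $\theta\in[0,1]$. Then $\varphi(0)=\varphi'(0)=0$. The entries of $q+\theta h$ sum to one, so Cauchy–Schwarz gives
$$\varphi''(\theta)=\sum_i\frac{h_i^2}{q_i+\theta h_i}\ \ge\ \|h\|_1^2 .$$
Hence $\mathrm{KL}(p\|q)=\varphi(1)\ge\frac12\|h\|_1^2$.

## Appendix B. Lower bound proof

Run Algorithm 1 on dataset (3), and suppose that $T\ge1$ satisfies (4). The pseudoexamples are $g_t=(\varepsilon,\,(1+c)p_{t,1}-c)$, so each has second coordinate at least $-c$.

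Since $w_k=s_{k-1}+g_{k-1}$, the vector $v_t=w_1+\dots+w_t$ is a sum of $t(t+1)/2$ terms drawn, with repetition, from $g_0,\dots,g_{t-1}$. As $a_2-a_1=(0,-1-c)$, it follows that
$$\langle a_2-a_1,v_t\rangle\ \le\ \tfrac12c(1+c)\,t(t+1).$$
For $0\le t<T$ we have $t(t+1)\le T^2$. Unrolling step 2 and applying (4) therefore gives
$$p_{t,1}\ \le\ \frac{p_{t,1}}{(n-1)\,p_{t,2}}\ =\ \frac{\exp(\langle a_2-a_1,v_t\rangle/r^2)}{n-1}\ \le\ \frac{\varepsilon^3}{2}.$$
Because $c<1$, we obtain $\langle a_1,g_t\rangle=(1+c)p_{t,1}-\varepsilon^3<0$ for all $0\le t<T$. The vector $T\bar w_T=v_T$ is a sum of these pseudoexamples, so $\langle a_1,\bar w_T\rangle<0$. $\blacksquare$
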